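# How Far Must Information Travel? Near-Optimal Multi-agent Coverage Control from Randomly Perturbed Voronoi Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed coverage control, each agent perceives her own territory, talks to the agents whose territories touch hers, and shares little else. Iwase et al. state an approximation ratio of 2 for this setting on arbitrary graphs. We give a randomized algorithm with ratio $1+\varepsilon$ on every connected graph and for every non-increasing utility of distance, provided that coalitions of nearby agents solve their subproblems by exhaustive search. With a greedy solver, the running time is polynomial and the ratio is $(1+\varepsilon)e/(e-1)$.

The territories form a random $(1+\varepsilon)$-approximate Voronoi partition. Once they are set up, a trial with $n$ agents takes $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ rounds of neighbor messages and sends $O(\varepsilon^{-1}\log^3 n)$ numbers over each edge of a spanning tree. It succeeds with probability at least $1/2$.

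The perturbation cannot be dropped. With exact Voronoi territories, agents who decide before moving need $\Omega(n)$ rounds for any constant ratio, unless their tree communication grows linearly with the environment. The same environments show that the algorithm of Iwase et al. can stop a factor $n/2$ from the optimum.

## 1 Introduction

Coverage control asks a team of identical agents to position themselves so that the important places of an environment have an agent nearby. It is a basic task for mobile sensors and robots [5]. In a discrete environment the places are the vertices of a graph, and obstacles can make its geometry arbitrary.

For a central planner, the greedy algorithm has approximation ratio $e/(e-1)$ [19], and any smaller constant is NP-hard to guarantee [7]. Approximation schemes for related coverage and clustering objectives need special structure, such as planarity [3, 4]. Distributed agents face a further obstacle, since none of them perceives the whole environment. Following [13], earlier approaches can be grouped by what the agents may exchange:

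1. nothing beyond what they perceive;
2. messages with their neighbors;
3. messages with their neighbors, and some information spread through the whole team.

In setting (1), noisy learning reaches optimal coverage for a fixed sensing range, but the guarantee is asymptotic in time [21]. In setting (2), pairwise gossip converges without an approximation guarantee [6].

In setting (3), consensus methods approach $e/(e-1)$ by spreading vectors with one entry per location [17]. Sadeghi et al. [20] simulate single-swap local search for a cost version of the problem, using an enlarged communication range. Marden [14] obtains ratio 2 on a line while sharing only the least utility. The closest work is that of Iwase et al. [13], whose main theorem states ratio 2 on all graphs with three values shared per iteration.

In this paper we obtain ratio $1+\varepsilon$ on all graphs, using the same two channels as [13]: messages between adjacent territories, and short messages on a spanning tree. More generally, any solver with ratio $\alpha$ yields a distributed algorithm with ratio $(1+\varepsilon)\alpha$. Our algorithm is randomized, perturbs the initial Voronoi partition, and uses coalitions of polylogarithmic radius in place of pairs. The case $\alpha=1$ uses exponential local computation. Some departure from [13] is necessary, because its ratio of 2 fails on a subgraph of the square grid.

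Solving low-diameter clusters exactly is a known route to approximation schemes in distributed computing [11]. There, interacting variables are neighbors in the network by assumption. Here, one location may serve territories that are $\Omega(n)$ hops apart, and the number of agents is a global constraint. Our main step is a connected, nearly Voronoi partition that removes the first difficulty.

This partition builds on random partitions for 0-extension [2], Steiner point removal [9] and graph decomposition [16]. Its edge costs resemble the quasihyperbolic metric of a domain. We handle the global constraint with the merging scheme of [1].

Section 2 presents the model and the limits of Voronoi territories. Section 3 gives the algorithm, and a one-hop alternative with ratio $5/3$ for agents who can explore. The appendices contain the remaining proofs.

## 2 Model

### 2.1 Coverage Problems

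The environment is a connected graph $(C,\mathcal E)$ with $m$ locations. Edge lengths are positive and scaled to be at least 1, and $|a-b|$ is the shortest-path distance. Location $c$ has weight $v_c\ge0$, and $g:\mathbb R_+\to\mathbb R_+$ is non-increasing. For a set of sites $Y$ and a region $R$, let

$$G(Y;R)=\sum_{c\in R}v_c\max_{y\in Y}g(|y-c|),\qquad G(Y)=G(Y;C),$$

with $G(\emptyset;R)=0$.

An allocation $x$ places $n\ge2$ agents at distinct locations, and we identify it with its set of sites. An optimal allocation $x^*$ maximizes $G$. An allocation has ratio $\rho$ if $G(x^*)\le\rho\,G(x)$. The initial allocation $X=\{x_1^0,\dots,x_n^0\}$ is arbitrary. As in [13], we do not model collisions in transit.

**Example 1.** The *ladder* with $N$ rows is a subgraph of the unit square grid. Column $i$ is the path $\{2i\}\times[0,3nN]$, for $1\le i\le n$. Row $j$ is the path $[2,2n]\times\{3nj\}$, for $1\le j\le N$. Agent $i$ starts at the *foot* $(2i,0)$. Let $g(d)=1$ for $d\le n$, and $g(d)=0$ otherwise.

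Only feet and row–column crossings will carry weight. A site in the middle of a row covers all crossings of that row. No site covers crossings of two rows, or a foot together with another weighted location.

### 2.2 Local Information

The agents know the graph, $g$ and $n$. A partition $\mathcal P$ of $C$ gives agent $i$ a *territory* $\mathcal P_i$, and she perceives only the weights in it. Two agents are *neighbors* if an edge joins their territories.

In one *round*, every agent may send a message of any size to each neighbor. The agents also use a spanning tree of the neighbor graph, on which we count what is sent. Silence carries no information: the random choices and the earlier tree bits determine who sends the next tree bit.

The initial partition and the tree belong to the setup, which we do not charge for. They may depend on the graph, on $X$ and on random choices, but not on the weights. A protocol is *stationary* if each of the $n$ final sites is chosen by some agent before anyone moves.

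### 2.3 Voronoi-Based Control

The Voronoi partition gives each location to its nearest agent, with ties broken by index. Define

$$M_k(R)=\max\{G(Y;R):Y\subseteq R,\ |Y|\le k\}.$$

Let $u_i=G(\{x_i\};\mathcal P_i)$, $u_{\min}=\min_i u_i$ and $\mathcal P_{ij}=\mathcal P_i\cup\mathcal P_j$. The algorithm of [13] starts from the Voronoi partition and stops when two conditions hold. First, an extra agent inside any one territory would add at most $u_{\min}$ to the value of that territory. Second, every tree edge $ij$ satisfies

$$u_i+u_j=M_2(\mathcal P_{ij}),\qquad M_3(\mathcal P_{ij})-M_2(\mathcal P_{ij})\le u_{\min}.$$

**Example 2 (Ex. 1, cont.).** Take $N=n$, with weight 2 on feet and weight 1 on crossings. The Voronoi territory of agent $i$ contains column $i$, and the neighbor graph is a path. Every $u_i$ equals 2, and an extra agent adds at most 1 within a single territory.

Within $\mathcal P_{ij}$, any site covers weight at most 2. Thus $M_2=4$ and $M_3\le6$, so the algorithm stops immediately with value $2n$. Placing one agent in the middle of each row gives $n^2$.

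The ratio in Theorem 2 of [13] therefore fails for $n\ge5$. The gap is in the last line of the proof of Lemma 4 of its arXiv version. That line equates the best gain of an extra agent over the whole environment with her best gain within two territories.

### 2.4 Linking Information and Inefficiency

The difficulty affects every stationary protocol with Voronoi territories.

**Theorem 1.** *Let $\rho\ge1$, let $r\ge0$ be an integer, and let $n\ge\lceil2\rho\rceil(2r+1)$. There are ladders with arbitrarily large $m$ on which the following holds. Every stationary randomized protocol that uses Voronoi territories and at most $r$ rounds, and achieves $\mathbb E\,G(x)\ge G(x^*)/\rho$ for all weights in $\{0,1\}$, sends $\Omega(m/(\rho^2n^3))$ tree bits in the worst case.*

The proof is in Appendix C.

## 3 A Near-Optimal Algorithm

### 3.1 Key Notions

A *solver with ratio $\alpha$* takes a region $R$ and an integer $k\ge0$. It returns at most $k$ sites $Y\subseteq R$ with $G(Y;R)\ge M_k(R)/\alpha$. Exhaustive search has $\alpha=1$, and the greedy algorithm has $\alpha=e/(e-1)$ [19]. Write

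$$D(z)=1+\min_i|x_i^0-z|.$$

Our main result is the following.

**Theorem 2 (Termination with performance guarantee).** *Let $0<\varepsilon<1$. Run Algorithm 1 with $J$ trials and a solver with ratio $\alpha$, on any instance of Section 2.1. The algorithm is stationary and terminates in an allocation $x$. With probability at least $1-2^{-J}$,*

$$G(x^*)\le(1+\varepsilon)\,\alpha\,G(x).$$

*Every trial satisfies the following, whatever the random choices:*

1. *Each territory $\mathcal P_i$ is connected and contains $x_i^0$, and $1+|x_i^0-z|\le(1+\varepsilon)D(z)$ for all $z\in\mathcal P_i$.*
2. *After the setup, there are $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ rounds.*
3. *After the setup, each tree edge carries $O(\varepsilon^{-1}\log^3n)$ numbers in total.*

The territories are defined through a measure of detour. Traversing an edge of length $\lambda$ from $u$ to $w$ has *cost*

$$\ell(u,w)=\ln\frac{D(u)+\lambda}{D(w)}\ \ge0 .$$

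Let $d_i(z)$ be the least cost of a path from $x_i^0$ to $z$. By Lemma 1, it vanishes exactly when $i$ is a nearest agent to $z$. The word "shortest" always refers to length, and "cheapest" to cost.

The parameters are

$$\delta=\frac{\varepsilon}{14},\qquad Q=\frac{4n}{\delta},\qquad A=\frac{2\ln Q}{\ln(1+\varepsilon)},\qquad \Lambda=\frac{2\ln n+1}{\delta}+2A,$$

$$\beta=\frac{\delta}{2\Lambda},\qquad H=\Big\lceil\frac{2\ln Q}{\beta}\Big\rceil,\qquad \gamma=\frac{\delta}{1+\log_2n}.$$

A *ticket* is an independent exponential random variable of mean 1, clipped to the interval $[1/Q,Q]$. The set $I$ of *quotas* consists of 0 and all integers $\lceil(1+\gamma)^j\rceil\le n$ with $j=0,1,2,\dots$

### 3.2 High Level Description of the Algorithm

The agents draw territories, form coalitions, and report what each coalition could achieve with various quotas. The tree then divides the $n$ agents among the coalitions. Ties between agents are broken by index.

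**Algorithm 1.** Perform Steps 1–4 in $J$ independent trials, always rooting the tree at agent 1. Perform Step 5 for a trial of largest value $V$.

1. **Territories (setup).** Each agent draws a ticket $\theta_i$. Location $z$ goes to the agent minimizing $\theta_i e^{Ad_i(z)}$.

2. **Coalitions.** Each agent draws a new ticket $\theta'_i$. Agent $i$ takes as her *leader* the agent $j$ minimizing $\theta'_je^{\beta h(j,i)}$, where $h$ is the hop distance in the neighbor graph. Agents with the same leader form a coalition $K$, whose *region* is $R_K=\bigcup_{i\in K}\mathcal P_i$.

3. **Tables.** Each leader collects the weights of her region and runs the solver for every $k\in I$. The resulting values $T(k)$ form a table of level 0.

4. **Merging.** Tables travel toward the root. Whenever an agent holds two tables $T_1,T_2$ of equal level, she replaces them by one table of the next level,
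$$T(k)=\max\{T_1(k_1)+T_2(k_2):k_1,k_2\in I,\ k_1+k_2\le k\},\qquad k\in I.$$
She remembers the maximizers. After hearing from all her children, she forwards the remaining tables. The root assigns quotas of total at most $n$ to her remaining tables so as to maximize the sum $V$ of their entries.

5. **Relocation.** The remembered maximizers pass the quotas back to the leaders. Each leader announces the solver's sites for her quota to her coalition. Initial positions are added until there are $n$ distinct sites, and the agents move to them.

The analysis has three parts. First, if a site $y$ is at least as close to $z$ as every initial agent, a shortest path from $y$ to $z$ has cost at most 2. Such a path crosses at most $\ln n+2A$ territory borders in expectation, however long it is.

Second, an optimal site may be farther from a location than the initial agents are. A chain of initial positions then leads to that site, and each of them serves the location at least as well. Keeping a random $\delta$-fraction of $X$ cuts these chains short. This sampling occurs only in the proof.

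Third, Step 2 rarely separates agents who are few hops apart, so little value is lost between regions. Appendices A and B give the details.

### 3.3 A One-Hop Alternative

Theorem 1 does not cover agents who explore before settling. For them, exact Voronoi territories and one hop suffice to beat 2. We use a truncated form of the potentials of Gairing [10] and Filmus and Ward [8], and follow their analysis.

Order the agents by distance to $c$, then by index. Let $g_j(c)$ be $g$ of the distance to the $j$-th agent, or 0 if there is none. Define

$$\Phi(x)=\sum_c v_c\big(g_1(c)+\tfrac13g_2(c)\big),\qquad U_i(x)=\Phi(x)-\Phi(x\setminus\{x_i\}).$$

**Theorem 3.** *With the Voronoi territories of $x$, agent $i$ can compute $U_i(x)$ in one round, given that agents know their neighbors' positions. Suppose agents move one at a time and may try any free location. Every sequence of moves that strictly increase the mover's $U_i$ is finite, and every allocation without such a move has ratio $5/3$.*

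*Proof.* Let $i$ be any agent other than the first in the order for $c$. A shortest path from $c$ to $x_i$ enters $\mathcal P_i$ from the territory of a neighbor. By the triangle inequality, this neighbor precedes $i$ in the order. Hence the second agent is a neighbor of the first, and the third is a neighbor of one of them.

Location $c$ contributes to $U_i$ only if $i$ is first or second, and its contribution depends only on the first three agents. It therefore suffices that each neighbor sends her weights and her own neighbors' positions. An improving move increases $\Phi$, which proves finiteness.

For the ratio, give the set $B=\{z:g(|z-c|)\ge\tau\}$ the mass $v_c\,d\tau$, for $c\in C$ and $\tau>0$. Let $j=|B\cap x|$, and let $o\in\{0,1\}$ indicate whether $B$ meets $x^*$. Put $b_1=1$, $b_2=1/3$ and $b_j=0$ otherwise. Then

$$G(x)=\int \mathbf 1[j\ge1],\qquad G(x^*)=\int o,\qquad U_i(x)=\int_{B\ni x_i}b_j.$$

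Index $x^*$ so that each $x_i^*$ is either $x_i$ or free. Since $b_j$ is non-increasing for $j\ge1$ and no move improves, $\int_{B\ni x_i^*}b_{j+1}\le U_i(x)$. Summing over $i$ gives $\int(ob_{j+1}-jb_j)\le0$. Checking $j=0$, $j=1$, $j=2$ and $j\ge3$ shows that

$$o\le\tfrac53\mathbf 1[j\ge1]+ob_{j+1}-jb_j.$$

Integration completes the proof. ∎

### 3.4 Communication Requirements

In Algorithm 1, neither the number of rounds nor the number of values sent on the tree depends on $m$. The weight of a location travels at most $H$ hops. Every number on the tree is a coverage value or an integer of absolute value at most $n$.

The setup needs two shortest-path wavefronts where the Voronoi partition needs one. The first computes $D$. The second uses the costs $\ell$ and starts at $x_i^0$ with offset $(\ln\theta_i)/A$. Agents must be able to perceive the resulting territories. These are close to Voronoi territories in distance, but may differ greatly in size.

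The locality guarantee concerns hops. If the neighbor graph has small diameter, one coalition may contain the whole team.

With the greedy solver, the algorithm uses polynomially many arithmetic operations, the root's choice being a dynamic program over $0,\dots,n$. The constant $e/(e-1)$ is then best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by the hardness of maximum coverage [7]. To see this, take the incidence graph of a set system and join a hub to all set vertices. Put weight only on the elements, and let $g(d)=\mathbf 1[d\le1]$.

## 4 Conclusion

With nearly Voronoi territories, polylogarithmically many rounds and polylogarithmically many numbers per tree edge, distributed agents match the guarantee of any solver up to a factor $1+\varepsilon$, with probability at least $1/2$ per trial. With exact Voronoi territories, stationary agents cannot guarantee any constant ratio within those budgets.

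The bounds are asymptotic, their constants are large, and we have run no experiments. It remains open whether fewer than $\log^2n$ rounds suffice, and whether the same bounds can be achieved deterministically.

## A Proof of Theorem 2 (Termination and Communication)

Call a shortest path from $y$ to $z$ *clear* if $1+|y-z|\le D(z)$.

**Lemma 1.**

*(a) For all $i$ and $z$, $d_i(z)\ge\ln\big((1+|x_i^0-z|)/D(z)\big)$.*

*(b) A clear path has cost at most 2, and cost 0 if it starts in $X$. In particular, $\min_i d_i(z)=0$.*

*Proof.* (a) We show that a path of length $s$ from $x_i^0$ to $u$ has cost at least $\ln((1+s)/D(u))$. This holds for the empty path. Append an edge $uw$ of length $\lambda$. Since $D(u)\le1+s$,

$$\frac{1+s}{D(u)}\cdot\frac{D(u)+\lambda}{D(w)}\ge\frac{1+s+\lambda}{D(w)},$$

which is the induction step.

(b) Let $u$ lie on a clear path from $y$ to $z$. Then

$$D(u)\ge D(z)-|u-z|\ge1+|y-u|,\qquad D(u)\ge D(y)-|y-u|.$$

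Adding these gives $D(u)\ge D(y)/2$. The first also shows that $\sigma(u)=D(u)-1-|y-u|$ is non-negative.

For an edge $uw$ of the path, of length $\lambda$, we have $\sigma(u)-\sigma(w)=D(u)+\lambda-D(w)\ge0$. Therefore

$$\ell(u,w)=\ln\Big(1+\frac{\sigma(u)-\sigma(w)}{D(w)}\Big)\le\frac{2(\sigma(u)-\sigma(w))}{D(y)}.$$

The total cost is at most $2\sigma(y)/D(y)=2(D(y)-1)/D(y)$. This is at most 2, and equals 0 for $y\in X$. A shortest path to $z$ from a nearest agent is clear, which gives the last claim. ∎

**Lemma 2.** *The territories satisfy item 1 of Theorem 2. Every agent is joined to her leader by a path of at most $H$ hops inside her coalition.*

*Proof.* Let $z\in\mathcal P_i$. Comparing $i$ with an agent $j$ for whom $d_j(z)=0$ gives $e^{Ad_i(z)}\le Q^2$. Thus $d_i(z)\le\ln(1+\varepsilon)$, and Lemma 1(a) gives the distance bound. For $z=x_j^0$ this bound reads $|x_i^0-x_j^0|\le\varepsilon<1$, so $i=j$.

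Let $u$ lie on a cheapest path from $x_i^0$ to $z\in\mathcal P_i$. An agent who beats $i$ at $u$ also beats her at $z$, by following the rest of this path. Hence $u\in\mathcal P_i$, and $\mathcal P_i$ is connected.

If $j$ leads $i$, comparing $j$ with $i$ herself gives $e^{\beta h(j,i)}\le Q^2$, so $h(j,i)\le H$. By the preceding argument, every agent on a path of fewest hops from $j$ to $i$ also has leader $j$. ∎

*Proof of Theorem 2 (termination and communication).* By Lemma 2, choosing leaders, collecting weights and announcing sites take at most $H$ rounds each. We have $H=O(\varepsilon^{-2}\log^2(n/\varepsilon))$.

A table of level $\nu$ represents $2^\nu$ coalitions, so $\nu\le\log_2n$. An agent forwards at most one table per level. Each table has $|I|=O(\varepsilon^{-1}\log^2n)$ entries, and one quota comes back for it. This is within the bound of item 3.

The regions are disjoint, so the announced sites form a set $Y$ with $|Y|\le n$. At least $n-|Y|$ initial positions lie outside $Y$. One upward pass counts the sites and these spare positions in each subtree. One downward pass then selects $n-|Y|$ spare positions as further sites. This adds $O(1)$ numbers per tree edge.

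Each subtree now knows its number of agents minus its number of sites. This fixes how many agents cross its top edge, and in which direction. Agent $i$ waits for all agents due on her incoming edges. She then distributes those present, herself included, among her own sites and her outgoing edges. The counts agree by construction. An oriented tree has no cycle, so the process ends with one agent on each site. ∎

## B Proof of Theorem 2 (Approximation Ratio)

We analyze one trial. The first lemma is a standard property of exponential races; compare [16, 18].

**Lemma 3.** *Let $E_1,\dots,E_n$ be independent exponential variables of mean 1, and let $0<p_i\le p_i'$. The minimizers of $E_i/p_i$ and of $E_i/p'_i$ differ with probability at most $\ln\big(\sum_i p_i'/\sum_i p_i\big)$.*

*Proof.* If $E_i/p_i<E_j/p'_j$ for all $j\ne i$, then $i$ is the minimizer in both races. This event has probability

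$$\frac{p_i}{p_i+\sum_{j\ne i}p'_j}\ge\frac{p_i}{\sum_jp'_j}.$$

These events are disjoint for different $i$. Sum over $i$ and use $1-t\le-\ln t$. ∎

Let $\mathcal A$ be the event that no ticket of Step 1 is clipped, and $\mathcal A'$ the same event for Step 2. A ticket is clipped with probability at most $1/Q+e^{-Q}\le2/Q$. Hence $\Pr[\mathcal A\cap\mathcal A']\ge1-\delta$.

For an edge $uw$, let $\pi(uw)$ be the probability that $\mathcal A$ holds and $u,w$ lie in different territories.

**Lemma 4.**

*(a) The sum of $\pi$ over the edges of a clear path is at most $\ln n+2A$. It is at most $\ln n$ if the path starts in $X$.*

*(b) For every edge $uw$, the probability that $\mathcal A\cap\mathcal A'$ holds and $u,w$ lie in different regions is at most $2\beta\,\pi(uw)$.*

*Proof.* (a) Let $W(z)=\sum_ie^{-Ad_i(z)}$. By Lemma 1, $1\le W(z)\le n$. For an edge traversed from $u$ to $w$, put

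$$p_i=e^{-Ad_i(u)},\qquad p_i'=e^{A\ell(u,w)-Ad_i(w)}.$$

Then $p_i\le p_i'$, because $d_i(w)\le d_i(u)+\ell(u,w)$. On $\mathcal A$, the two races of Lemma 3 select the owners of $u$ and $w$. Thus

$$\pi(uw)\le A\,\ell(u,w)+\ln W(w)-\ln W(u).$$

The logarithms telescope along the path to at most $\ln n$, and Lemma 1(b) bounds the cost.

(b) Condition on Step 1, and suppose $u,w$ have different owners $i,i'$. These agents are neighbors. Put $p_j=e^{-\beta h(j,i)}$ and $p_j'=e^{\beta-\beta h(j,i')}$, so that $p_j\le p_j'\le e^{2\beta}p_j$. By Lemma 3, the probability that $\mathcal A'$ holds and their leaders differ is at most $2\beta$. ∎

For a set $\mathcal S$ of coalitions and an integer $k\ge0$, define

$$F_{\mathcal S}(k)=\max\Big\{\sum_{K\in\mathcal S}M_{k_K}(R_K):\sum_{K\in\mathcal S}k_K\le k\Big\},$$

where the $k_K$ range over all non-negative integers. We write $F$ when $\mathcal S$ contains all coalitions. Taking the union of the regional sites shows that $F(n)\le G(x^*)$.

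**Lemma 5.** *If $0\le k'\le k$ and $k\ge1$, then $F_{\mathcal S}(k')\ge(k'/k)F_{\mathcal S}(k)$.*

*Proof.* Take sites attaining $F_{\mathcal S}(k)$. Credit the value of each location to a nearest site in its own region. Keep the $k'$ sites with the most credit, or all sites if there are fewer. ∎

**Lemma 6.** $\mathbb E\,F(n)\ge(1-3\delta)\,G(x^*)$.

*Proof.* Let $Z$ contain each point of $X$ independently with probability $\delta$, independently of the tickets. Fix a location $c$, and let $y$ be a nearest site of $x^*$. Call $c$ *good* if its region contains a point of $x^*\cup Z$ within distance $|c-y|$ of $c$. We show that $c$ is good with probability at least $1-2\delta$.

Take a shortest path $z_0=c,\dots,z_L=y$. Let $s_t$ be a point of $X\cup\{y\}$ nearest to $z_t$, so that $s_L=y$. Every shortest path from $s_t$ to $z_t$ is clear. Moreover,

$$|c-s_t|\le|c-z_t|+|z_t-y|=|c-y|.$$

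Erase loops from the sequence $s_0,\dots,s_L$. This leaves distinct points $a_1=s_0,\dots,a_p=y$, with $a_1,\dots,a_{p-1}\in X$. Each consecutive pair has the form $(s_t,s_{t+1})$, and is therefore joined by two clear paths and the edge $z_tz_{t+1}$.

Thus $c$ is joined to $a_j$ by a walk consisting of $2j-1$ clear paths, some traversed backward, and $j-1$ further edges. At most one of the clear paths starts outside $X$. The walk does not depend on any random choice, and $\pi$ does not depend on direction. By Lemma 4(a), the sum of $\pi$ over the walk is at most

$$(2j-1)\ln n+2A+j-1\le j(2\ln n+1)+2A.$$

Let $j^*$ be the first index with $a_{j^*}\in Z\cup\{y\}$. The $a_j$ are distinct, so $\mathbb E\,j^*\le1/\delta$. The index $j^*$ is independent of the tickets.

If $c$ is not good, some edge of the walk to $a_{j^*}$ joins different regions. By Lemma 4(b) and the bound on clipping, this has probability at most

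$$\delta+2\beta\Big(\frac{2\ln n+1}{\delta}+2A\Big)=\delta+2\beta\Lambda=2\delta.$$

Let $S$ be the contribution of the good locations to $G(x^*)$. Then $\mathbb E\,S\ge(1-2\delta)G(x^*)$. The sites $x^*\cup Z$ show that $F(n+|Z|)\ge S$. By Lemma 5,

$$F(n)\ge\frac{n}{n+|Z|}\,S\ge S-\frac{|Z|}{n}\,G(x^*).$$

Taking expectations and using $\mathbb E|Z|=\delta n$ proves the lemma. ∎

**Lemma 7.** *The value of a trial satisfies $V\ge(1-\delta)F(n)/\alpha$. If Step 5 uses this trial, then $G(x)\ge V$.*

*Proof.* Every integer $0\le k\le n$ has a quota $k'\in I$ with $k/(1+\gamma)\le k'\le k$. For $k\ge1$, take the ceiling of the largest power of $1+\gamma$ not exceeding $k$.

We claim that a table of level $\nu$ representing $\mathcal S$ satisfies

$$T(k)\ge\frac{F_{\mathcal S}(k)}{\alpha(1+\gamma)^\nu}\qquad\text{for all }k\in I.$$

At level 0 this is the solver's guarantee. For a merge, take an optimal division of $k$ between the two sets of coalitions and round both parts down to quotas. By Lemma 5 this loses a factor of at most $1+\gamma$, which gives the induction step.

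The same rounding applies once more at the root. Hence

$$V\ge\frac{F(n)}{\alpha(1+\gamma)^{1+\log_2n}}\ge\frac{e^{-\delta}F(n)}{\alpha}\ge\frac{(1-\delta)F(n)}{\alpha}.$$

Finally, $V=\sum_KG(Y_K;R_K)$, where $Y_K$ is the set announced by coalition $K$. All these sites belong to $x$, so $G(x)\ge V$. ∎

*Proof of Theorem 2 (approximation ratio).* The variable $G(x^*)-F(n)$ is non-negative. By Lemma 6 and Markov's inequality, it is at most $6\delta G(x^*)$ with probability at least $1/2$. In that case Lemma 7 gives

$$\alpha V\ge(1-7\delta)G(x^*)=\Big(1-\frac\varepsilon2\Big)G(x^*)\ge\frac{G(x^*)}{1+\varepsilon}.$$

At least one of the $J$ trials satisfies this with probability at least $1-2^{-J}$. The algorithm uses the largest $V$, and $G(x)\ge V$ by Lemma 7. ∎

## C Proof of Theorem 1

We reduce from multi-party set disjointness, as is done for streaming coverage in [15]. In this problem, $t$ players hold sets $S_1,\dots,S_t\subseteq\{1,\dots,N\}$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Any randomized blackboard protocol that distinguishes these cases with sufficiently small constant error writes $\Omega(N/t)$ bits [12].

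Let $t=\lceil2\rho\rceil$. Take the ladder with $nN$ rows, so that $m=\Theta(n^3N)$. Give each label in $\{1,\dots,N\}$ to $n$ rows. Player $p$ controls column $p(2r+1)$. She puts weight 1 on its crossing with every row whose label lies in $S_p$. All other weights are 0.

Consider a protocol as in the theorem that sends at most $b$ tree bits. By induction on the rounds, an agent's state is determined by the random choices, the tree bits so far, and the weights within $r$ hops of her. The neighbor graph is a path, so these weights involve at most one player. The players can therefore simulate the protocol with shared randomness, writing only the tree bits on the board.

They then write down the $n$ chosen sites. For each site that covers crossings of a row, every player says whether the label of that row is in her set. This takes $O(n\log m+nt)$ further bits, and it never reports a common element wrongly.

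Suppose a common element exists. Its $n$ rows give $G(x^*)\ge nt$, so $\mathbb E\,G(x)\ge2n$. Always $G(x)\le nt$, and $G(x)\le n$ if the check misses the common element. The check therefore finds it with probability at least $1/t$.

Repeating the simulation $O(t)$ times solves disjointness with small constant error. Hence

$$t\big(b+O(n\log m+nt)\big)=\Omega(N/t).$$

For all sufficiently large $N$, this gives $b=\Omega(N/t^2)=\Omega(m/(\rho^2n^3))$. ∎
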